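# Which perturbations make multiscale Q-learning optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine in this article all the ±1 perturbation sequences under which the two-timescale Q-learning algorithm of Bhatnagar and Lakshmanan learns an optimal policy. The Q-values are held in a look-up table and use a discount factor $\gamma$. Optimality is within the algorithm's policy class, in the limit of small perturbations. With the policy on the slower timescale, every $\beta$-discounted problem is solved if and only if the components of the perturbation are uncorrelated and each has autocorrelation $(\beta-\gamma)\beta^{k-1}$ at every lag $k\ge1$. With the policy on the faster timescale, one needs $\beta=\gamma$ as well. In particular, no periodic sequence works. Hadamard perturbations multiplied by Rudin–Shapiro signs work for both orders of the timescales. Perturbations with bounded partial sums can work only if the policy is slower and the Q-values are computed for exactly twice the intended horizon. Ehrenfest urns provide such perturbations.

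**Keywords** Q-learning · Actor-critic algorithms · Two-timescale stochastic approximation · Deterministic perturbations · Differential inclusion · Ehrenfest urn

## 1 Introduction

Reinforcement learning algorithms solve a Markov decision process (MDP) from observed transitions. Many of them update a policy and a table of Q-values on two different timescales. The algorithm QW-FA of Bhatnagar and Lakshmanan (2016) is distinguished by two choices. First, its policy moves faster than its Q-values, which reverses the actor-critic (AC) order. Second, the policy is updated by one-simulation simultaneous perturbation stochastic approximation (SPSA) (Spall 1997). The perturbations cycle through the rows of a Hadamard matrix (Bhatnagar et al. 2003), one row per transition. Their partial sums are bounded, so the largest error term of the one-simulation estimate cancels.

The usual conditions on such a cycle do not depend on the order of its rows. On a single trajectory, however, the current observation still carries the effects of earlier perturbations. We therefore ask: *for which perturbation sequences does the algorithm solve a discounted problem, and which problem does it solve?*

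We answer this for arbitrary sequences of ±1 vectors and every policy dimension (Theorem 3). Let $\gamma$ be the discount factor in the Q-value update.

- In the AC order, all $\beta$-discounted problems are solved if and only if the correlation matrix of the perturbations is $I$ at lag zero and $(\beta-\gamma)\beta^{k-1}I$ at lag $k\ge1$. The perturbations thus take part in selecting the objective.
- In the QW-FA order, the same condition is needed, and also $\beta=\gamma$. For $\beta\ne\gamma$ the obstruction is a stable oscillation of the Q-values.

It follows that each of the two choices made in QW-FA is compatible with optimality, but the two together are not. A fast policy works once each Hadamard row is multiplied by a suitable deterministic sign. Bounded partial sums require the AC order and $1/(1-\gamma)=2/(1-\beta)$. For example, Q-values with discount factor 0.95 and perturbations drawn from 20-ball Ehrenfest urns solve the problem with discount factor 0.9. With both choices, there is always an MDP on which the algorithm converges to the worst policy in its class.

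For a static objective, sample-path conditions on perturbations were studied by Wang and Chong (1998). The closest recent work is that of Lauand and Meyn (2026), who treat one-simulation SPSA with general Markovian perturbations. Their objective is also static. Memory in the perturbations then affects the asymptotic covariance and a bias proportional to the step-size, but not the limit. Here it changes the limit. Bhatnagar et al. (2023) show that a tabular actor-critic scheme without perturbations remains near-optimal when its timescales are reversed; see Panda and Bhatnagar (2024) for function approximation. We determine exactly when reversal is harmless for the perturbation-based scheme. We know of no earlier necessary and sufficient condition in this setting.

Several of our ingredients have precedents. Carryover from past perturbations is familiar in switchback experiments (Hu and Wager 2022). Geometric weighting of the lagged terms of a gradient appears in Baxter and Bartlett (2001), and resolvent identities between discount factors in Tang et al. (2021). Our signs form a generalized Rudin–Shapiro sequence (Allouche and Liardet 1991; Frank 2003). The linear drift of the Ehrenfest urn (Kac 1947) and the return-map analysis of relay systems (Johansson et al. 1999) are classical.

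Section 2 sets out the framework and Section 3 proves the characterization. Section 4 applies it to the design of perturbations, and Section 5 concludes. Preliminary lemmas are proved in an Appendix.

## 2 The framework and algorithm

### 2.1 The framework

Fix $N\ge1$, $L>0$ and $\gamma,\beta\in(0,1)$. An MDP has a finite state space $S$, action sets $\{0,\dots,m_i-1\}$, transition probabilities $p(i,a,j)$ and costs $|g(i,a)|\le1$. We consider MDPs with $\sum_i(m_i-1)=N$, in which the pairs $(i,a)$ with $a\geq1$ are numbered from 1 to $N$. Policies have the Boltzmann form

$$\pi_w(i,a)=\frac{e^{w(i,a)}}{\sum_be^{w(i,b)}},\qquad w(i,0)=0,$$

and $w$ is kept in $C=[-L,L]^N$. We write $\sigma(x)=1/(1+e^{-x})$, and $\|\cdot\|$ for the maximum norm.

**Assumption 1** *Each $\pi_w$ induces an irreducible and aperiodic chain on $S$.*

For a vector $\theta$ indexed by state-action pairs, put

$$(\pi_w\theta)(i)=\sum_a\pi_w(i,a)\theta(i,a),\qquad(\pi_*\theta)(i)=\min_{w\in C}(\pi_w\theta)(i).$$

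The state-action chain has transition matrix $P_w=p\,\pi_w$ and is again irreducible and aperiodic. Its stationary law is $f_w(i,a)=d_w(i)\pi_w(i,a)$, where $d_w$ is the stationary law of the states. Let $\mathbb F_w=\operatorname{diag}(f_w)$ and $R(\theta,w)=f_w\theta$.

The $\beta$-discounted costs of $\pi_w$ are $Q^\beta_w=(I-\beta P_w)^{-1}g$ and $J_w^\beta=\pi_wQ_w^\beta$. Let $Q_*^\beta$ be the fixed point of $\theta\mapsto g+\beta p\,\pi_*\theta$. Since $C$ is a product over states, $J_*^\beta=\pi_*Q_*^\beta$ is the minimum of $J_w^\beta$ over $C$, attained in all states at once. As $L\to\infty$, it tends to the optimal cost of the MDP.

### 2.2 The algorithms QW-FA and AC

Let $\Delta_n\in\{\pm1\}^N$ be any deterministic sequence, extended arbitrarily to $n<0$. Independently generated random sequences are covered by conditioning. In state $X_n$, draw the action $Z_n$ from $\pi_{w_n+\delta\Delta_n}$, and put $Y_n=(X_n,Z_n)$. With look-up table features, the recursions of Bhatnagar and Lakshmanan (2016) are

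$$\theta_{n+1}=\theta_n+b(n)\big(g(Y_n)+\gamma\theta_n(Y_{n+1})-\theta_n(Y_n)\big)1_{Y_n},\tag{2.1}$$

$$w_{n+1}=\Gamma\big(w_n-a(n)\Psi_n\big),\qquad\Psi_n=\theta_n(Y_n)\Delta_n/\delta.\tag{2.2}$$

Here $1_y$ is a coordinate vector and $\Gamma$ is the projection onto $C$.

**Assumption 2** *The step-sizes lie in $(0,1]$. Each sequence is square summable but not summable, and $a(n+1)/a(n)\to1$, $b(n+1)/b(n)\to1$.*

As in that paper, the scheme is called **QW-FA** if $b(n)=o(a(n))$ and **AC** if $a(n)=o(b(n))$. With $B=2/(1-\gamma)$, the box $D=\{\|\theta\|\le B\}$ is invariant under (2.1), so $\theta_n$ needs no projection.

**Definition 1** The algorithm is *$\beta$-consistent* if, for every MDP as above and every $\epsilon>0$, there is $\delta_0>0$ such that

$$\limsup_n\|J^\beta_{w_n}-J_*^\beta\|\le\epsilon\quad\text{a.s.}$$

for all $\delta\le\delta_0$, all starting indices $n_0$, all initial states and all initial parameters in $D\times C$.

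### 2.3 Correlations of the perturbation sequence

We use the averaging condition of Kushner and Clark (1978). A *window* is an integer interval $[m,m')$, and its *$a$-length* is $\sum_{m\le n<m'}a(n)$. A bounded sequence $u_n$ is *$a$-null* if, for each $T$, the sums $\sum_{m\le n<m'}a(n)u_n$ tend to zero as $m\to\infty$, uniformly over windows of $a$-length at most $T$. We write $u_n\simeq v_n$ if $u_n-v_n$ is $a$-null (almost surely, when random). The same terms apply to $b$.

**Definition 2** Put $c_0=1$ and $c_k=(\beta-\gamma)\beta^{k-1}$ for $k\ge1$. The perturbations are *$(\gamma,\beta)$-matched* if

$$\Delta_n\Delta_{n-k}^T\simeq c_kI\quad\text{for every }k\ge0.$$

When $\beta=\gamma$, we call them *white*.

These coefficients satisfy

$$U_w:=\sum_{k\ge0}c_kP_w^k=(I-\beta P_w)^{-1}(I-\gamma P_w),\qquad U_wQ_w^\gamma=Q_w^\beta.\tag{2.3}$$

## 3 Convergence analysis

### 3.1 An overview of the proof

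The main result is Theorem 3. We reach it in four steps.

(i) Lemmas 1–4 identify the mean drift and give the required stability estimates. The drift weights the effect of an action $k$ steps later by the lag-$k$ correlation of the perturbations.

(ii) Theorem 1 proves sufficiency.

(iii) Theorem 2 recovers each correlation from the behaviour of a consistent algorithm on a family of test MDPs.

(iv) Proposition 1 rules out $\beta\ne\gamma$ for QW-FA by embedding a relay oscillator in an MDP with seven states.

Throughout, $o_\delta(1)$ denotes a quantity bounded by a deterministic function of $\delta$ that vanishes as $\delta\to0$.

### 3.2 Preliminary results

**Lemma 1** *For bounded sequences, and either step-size in the role of $a$, the following hold.*

*(i) We have $u_{n+1}\simeq u_n$, and $u_n\to0$ implies $u_n\simeq0$. If $u_n$ is adapted to a filtration $\mathcal F_n$ and has a deterministic bound, then $u_n\simeq E[u_n\mid\mathcal F_{n-K}]$ for each fixed $K$.*

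*(ii) If $u_n\simeq0$ and $v_{n+1}-v_n=O(a(n))$, then $u_nv_n\simeq0$.*

*(iii) Let $\xi_n=\pm1$. Suppose that for each $k\ge1$, $\xi_n\xi_{n-k}$ is an $a$-null sequence plus a sequence bounded by $\beta^{k-1}$. Then $v_n\xi_n\simeq0$ whenever $v_{n+1}-v_n\to0$.*

*Proof* See Appendix. □

Define

$$G_k(\theta,w)=\sum_{i,a}d_w(i)\,\nabla_w\pi_w(i,a)\,(P_w^k\theta)(i,a)\in\mathbb R^N.$$

The matrices $P_w$, $w\in C$, have a common support, on which their entries are bounded below. Hence $P_w^k=\mathbf 1f_w+O(\rho^k)$ uniformly in $w$, for some $\rho\in(0,1)$. Each $G_k$ is smooth and is linear in $\theta$. It is $O(\rho^k\|\theta\|)$ because $\sum_a\nabla\pi_w(i,a)=0$.

**Lemma 2** *Put $\tilde w_n=w_n+\delta\Delta_{n+1}$. For either algorithm and any perturbations,*

$$\Psi_n=\frac{R(\theta_n,w_n)}{\delta}\Delta_n+\sum_{k\ge0}\Delta_n\Delta_{n-k}^TG_k(\theta_n,w_n)+e_n+o_\delta(1),\tag{3.1}$$

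$$\theta_{n+1}=\theta_n+b(n)\big[F_n(g+\gamma P_{\tilde w_n}\theta_n-\theta_n)+e_n'\big].\tag{3.2}$$

*Here $F_n=\mathbb F_{w_n}+o_\delta(1)$ is diagonal with entries in $[0,1]$. For fixed $\delta$, and apart from a fixed number of initial steps, each of $e_n,e_n'$ is a finite sum of bounded martingale difference sequences and a term with a deterministic bound tending to zero. In particular, almost surely, $e_n$ is $a$-null and $e'_n$ is $b$-null.*

*Proof* See Appendix. □

We call the first term of (3.1) the *baseline term*. For small $\delta$, the diagonal entries of $F_n$ exceed a constant $f_0>0$.

**Lemma 3** *Let $x_n$ be bounded, with $x_{n+1}=x_n+b(n)[F_n(u_n-x_n)+e_n]$. Suppose that $F_n$ is diagonal with entries in $[f_0,1]$, that $e_n$ is $b$-null, and that $\|u_n\|\le\gamma\|x_n\|+\epsilon$ eventually. Then $\limsup\|x_n\|\le\epsilon/(1-\gamma)$.*

*Proof* See Appendix. □

For AC, take $x_n=\theta_n-Q^\gamma_{w_n}$. The increments of $Q^\gamma_{w_n}$ are $o(b(n))$, so the lemma applies with

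$$u_n=\gamma P_{\tilde w_n}x_n+\gamma(P_{\tilde w_n}-P_{w_n})Q^\gamma_{w_n}.$$

The derivative of $(\pi_wq)(i)$ in a direction of maximum norm one is at most $\max_{a,b}|q(i,a)-q(i,b)|$ in absolute value. Therefore

$$\limsup_n\|\theta_n-Q^\gamma_{w_n}\|\le\frac{\delta\omega}{1-\gamma},\qquad\omega=\max_{w\in C,\,i,a,b}|Q_w^\gamma(i,a)-Q^\gamma_w(i,b)|.\tag{3.3}$$

**Lemma 4** *Let $\psi$ be a Lipschitz field on a compact box $E$, with projection $\Gamma_E$, and let $W\ge0$ be continuous. Suppose that solutions of the projected ODE of $\psi$ satisfy $W(x(1))\le W(x(0))$, strictly if $W(x(0))>0$. Then for each $\epsilon>0$ there is $\eta>0$ with the following property. If*

$$x_{n+1}=\Gamma_E\big(x_n+a(n)(\psi(x_n)+e_n+r_n)\big),\qquad e_n\simeq0,\qquad\limsup\|r_n\|\le\eta,$$

*then $\limsup W(x_n)\le\epsilon$.*

*Proof* See Appendix. □

### 3.3 The proof of sufficiency

**Theorem 1** *With $(\gamma,\beta)$-matched perturbations, AC is $\beta$-consistent. With white perturbations, QW-FA is $\gamma$-consistent and $\limsup\|\theta_n-Q_*^\gamma\|=o_\delta(1)$ almost surely.*

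*Proof* We first note two facts about a vector $q$. The block of $G_0(q,w)$ belonging to state $i$ is $d_w(i)\nabla(\pi_wq)(i)$. So if $\dot w$ is the projection of $-G_0(q,w)$ on the tangent cone of $C$, then

$$\nabla(\pi_wq)(i)^T\dot w=-|\dot w(i,\cdot)|_2^2/d_w(i).\tag{3.4}$$

Next, suppose $\dot w=0$ and put $v=(\pi_wq)(i)$. For $a\geq1$ we then have $w(i,a)=-L$ if $q(i,a)>v$, and $w(i,a)=L$ if $q(i,a)<v$. Thus, for all $w'\in C$,

$$\sum_ae^{w'(i,a)}(q(i,a)-v)\ge\sum_ae^{w(i,a)}(q(i,a)-v)=0.$$

Consequently,

$$\dot w=0\quad\Longrightarrow\quad\pi_wq=\pi_*q.\tag{3.5}$$

For both algorithms, the baseline term is $a$-null by Lemma 1(iii).

Consider AC. By (3.3), we may replace $\theta_n$ by $Q^\gamma_{w_n}$ in the series in (3.1), with asymptotic error $O(\delta)$. The series converges uniformly, so Lemma 1(ii) lets us replace each $\Delta_n\Delta_{n-k}^T$ by $c_kI$. By (2.3), the recursion has the form in Lemma 4, with $\psi(w)=-G_0(Q_w^\beta,w)$ and $\limsup\|r_n\|=o_\delta(1)$.

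Differentiating $J_w^\beta=\pi_w(g+\beta pJ_w^\beta)$ along the projected ODE and using (3.4) gives

$$\frac{d}{dt}J_w^\beta=-(I-\beta\pi_wp)^{-1}\big(|\dot w(i,\cdot)|_2^2/d_w(i)\big)_{i\in S}.$$

Hence $W(w)=\sum_i(J_w^\beta-J_*^\beta)(i)$ strictly decreases over $[0,1]$ unless the solution starts at a rest point. At a rest point, (3.5) gives $Q_w^\beta=Q_*^\beta$ and $W=0$. Lemma 4 proves the first claim.

For QW-FA, the increments of $\theta_n$ are $o(a(n))$. By whiteness and Lemma 1(ii), the pair $(\theta_n,w_n)$ has the form in Lemma 4 on $D\times C$, with field $(0,-G_0(\theta,w))$. By (3.4) and (3.5), we may take $W(\theta,w)=\sum_i(\pi_w\theta-\pi_*\theta)(i)$. Thus $\limsup W(\theta_n,w_n)=o_\delta(1)$.

Now apply Lemma 3 to $x_n=\theta_n-Q_*^\gamma$, with

$$u_n=\gamma p(\pi_{\tilde w_n}\theta_n-\pi_*Q_*^\gamma),\qquad\|u_n\|\le\gamma\|x_n\|+W(\theta_n,w_n)+2B\delta.$$

This gives the claim about $\theta_n$, and so $\limsup W(Q_*^\gamma,w_n)=o_\delta(1)$. Finally,

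$$J_w^\gamma-J_*^\gamma=\gamma\pi_wp(J_w^\gamma-J_*^\gamma)+(\pi_wQ_*^\gamma-\pi_*Q_*^\gamma),\tag{3.6}$$

whence $\|J_w^\gamma-J_*^\gamma\|\le W(Q_*^\gamma,w)/(1-\gamma)$. □

### 3.4 The proof of necessity

**Theorem 2** *If either algorithm is $\beta$-consistent, the perturbations are $(\gamma,\beta)$-matched.*

*Proof* Take any sequence of windows $I_l$ of bounded $a$-length whose left ends tend to infinity. Along a subsequence, all the limits

$$\tau=\lim_l\sum_{I_l}a(n),\qquad\mu=\lim_l\sum_{I_l}a(n)\Delta_n,\qquad\Sigma_k=\lim_l\sum_{I_l}a(n)\Delta_n\Delta_{n-k}^T$$

exist. It suffices to show that always $\Sigma_k=\tau c_kI$.

*Step 1: the test MDPs.* Fix $K\ge1$. There are states $1,\dots,N$ with two actions each. All other states have one action. Action $a$ in state $j$ leads deterministically through a corridor $(j,a,1),\dots,(j,a,K)$ to a hub $h$. From $h$, the next state is uniform on $\{h,1,\dots,N\}$.

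Choose numbers $|q_j(k)|\le1/2$ for $0\le k\le K$, and put $q_j(k)=0$ for $k>K$. Action 1 in state $j$ costs $q_j(0)-\gamma q_j(1)$, and state $(j,1,k)$ costs $q_j(k)-\gamma q_j(k+1)$. The hub has any cost in $[-1,1]$. All other costs are zero.

The two corridors of a state have equal lengths, so $d_w(j)=d$ does not depend on $w$ or $j$. Telescoping gives $\omega=\max_j|q_j(0)|$ and

$$G_k(Q_w^\gamma,w)(j)=d\,\sigma'(w(j))\,q_j(k),\qquad Q_w^\beta(j,1)-Q_w^\beta(j,0)=\sum_kc_kq_j(k)=:c\cdot q_j.$$

Suppose that every $c\cdot q_j$ is nonzero. The unique optimal parameter is then $w^*(j)=-L\operatorname{sign}(c\cdot q_j)$. Consistency and compactness give $\limsup\|w_n-w^*\|=o_\delta(1)$. Lemma 3 then gives $\limsup\|\theta_n-Q^\gamma_{w^*}\|=o_\delta(1)$.

Fix a coordinate $i$ and suppose $c\cdot q_i>0$. Eventually the upper constraint on $w_n(i)$ is inactive, so on late windows

$$\sum_{m\le n<m'}a(n)\Psi_n(i)\ge w_m(i)-w_{m'}(i)\ge-o_\delta(1).$$

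Put $\Lambda(q)=d\,\sigma'(L)\sum_{j,k}\Sigma_k(i,j)q_j(k)$. Since $\sigma'$ is even, (3.1) yields

$$\liminf_l\frac1\delta\sum_{I_l}a(n)R(\theta_n,w_n)\Delta_n(i)+\Lambda(q)\ge-o_\delta(1).\tag{3.7}$$

*Step 2: the mean vanishes.* Multiply (3.7) by $\delta$ and let $\delta\to0$. We get $R(Q^\gamma_{w^*},w^*)\mu(i)\ge0$. The first factor equals $f_{w^*}g/(1-\gamma)$. For small $q$ and $g(h)=\pm1$, it has the sign of $g(h)$. Hence $\mu=0$. The windows were arbitrary, so $\Delta_n\simeq0$.

*Step 3: the baseline term is $a$-null.* For QW-FA, this now follows from Lemma 1(ii). For AC, that lemma gives $R(Q^\gamma_{w_n},w_n)\Delta_n\simeq0$. Using (3.3) in (3.7) and letting $\delta\to0$, we obtain

$$\Lambda(q)\ge-\frac{\tau}{1-\gamma}\max_j|q_j(0)|.$$

By continuity, this holds whenever $c\cdot q_i\ge0$. For $2\le k\le K$, apply it to $\pm q$, where the only nonzero entries of $q$ are $q_i(k)=1/2$ and $q_i(1)=-\beta^{k-1}/2$. This gives $\Sigma_k(i,i)=\beta^{k-1}\Sigma_1(i,i)$. Since $K$ and the windows were arbitrary,

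$$\Delta_n(i)\Delta_{n-k}(i)\simeq\beta^{k-1}\Delta_n(i)\Delta_{n-1}(i)\quad\text{for all }k\geq1.$$

Lemma 1(iii) now shows that the baseline term is $a$-null.

*Step 4: the correlations.* By Step 3, (3.7) and continuity, $\Lambda(q)\ge0$ whenever $c\cdot q_i\ge0$. So the linear form $\Lambda$ is a multiple of $q\mapsto c\cdot q_i$. Since $\Sigma_0(i,i)=\tau$ and $c_0=1$, row $i$ of $\Sigma_k$ equals row $i$ of $\tau c_kI$ for all $k\le K$. Both $i$ and $K$ were arbitrary. □

### 3.5 The effect of a faster policy

We use the convergence theorem for differential inclusions (Aubin and Cellina 1984, Section 1.4) in the following form. Let the right side be upper semicontinuous with compact convex values. Suppose that equi-Lipschitz curves converge uniformly, and that for almost every time their position-velocity pairs approach the graph of the inclusion. Then the limit is a solution.

**Lemma 5** *Let $\nu=(2,-5,3)^T$. There are $T,\epsilon_0>0$ and a nonempty compact set $\mathcal Z\subset[-1,1]^3$, disjoint from the line $z_1=z_2=z_3$, with the following property. Let $z$ be absolutely continuous, and suppose that for almost every $t$ some $u\in[-1,1]$ satisfies*

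$$|\dot z_i-i(u-z_i)|\le\epsilon_0\quad(i=1,2,3),\qquad u=\operatorname{sign}(\nu^Tz)\ \text{ if }|\nu^Tz|>\epsilon_0.$$

*Then $z(0)\in\mathcal Z$ implies $z(T)\in\operatorname{int}\mathcal Z$.*

*Proof* First consider the system with $\epsilon_0=0$, which is symmetric under $z\mapsto-z$. Let $z^*=(1/3,3/5,7/9)$, so that $\nu^Tz^*=0$. At $-z^*$ we have $\nu^T\dot z=u+5/3>0$ for every $u\in[-1,1]$. Solutions therefore cross the switching plane transversally, and uniquely, near $\pm z^*$.

Start on this plane near $-z^*$, and put $v_i=1-z_i(0)$ and $x=e^{-t}$. Until the next crossing, $z_i=1-v_ix^i$. Since $5v_2=2v_1+3v_3$,

$$\nu^Tz=x(1-x)(3v_3x-2v_1).$$

The next crossing occurs at $x=2v_1/(3v_3)$. The passage to it, followed by $z\mapsto-z$, is the map

$$(v_1,v_3)\mapsto\Big(2-\frac{2v_1^2}{3v_3},\ 2-\frac{8v_1^3}{27v_3^2}\Big).$$

The point $-z^*$ corresponds to the fixed point $(4/3,16/9)$. The Jacobian there is

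$$\begin{pmatrix}-1&3/8\\-1/2&1/4\end{pmatrix},$$

whose eigenvalues $(-3\pm\sqrt{13})/8$ lie in $(-1,1)$. Thus $\pm z^*$ lie on an exponentially attracting periodic orbit. The orbit meets the switching plane only at these two points. It therefore avoids the line $z_1=z_2=z_3$, which lies in that plane.

Let $\mathcal Z$ be a small closed neighbourhood of the orbit, of radius $\epsilon$. For some $T$, all solutions from $\mathcal Z$ are within $\epsilon/2$ of the orbit at time $T$. If the claim failed for arbitrarily small $\epsilon_0$, the Arzelà–Ascoli and convergence theorems would give an exact solution from $\mathcal Z$ with $z(T)\notin\operatorname{int}\mathcal Z$. This is impossible. □

**Proposition 1** *If $\beta\ne\gamma$, then QW-FA is not $\beta$-consistent for any perturbations.*

*Proof* By Theorem 2, we may assume that the perturbations are matched.

*Step 1: the MDP.* Put $\lambda=\beta-\gamma$ and $r=\frac12\operatorname{sign}\lambda$, and let $\kappa>0$ be small. The states are $s,s_1,s_2,s_3,o_0,o_1,h$. State $s$ has two actions, governed by $w(1)$, with

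$$p(s,a,s_i)=\kappa^2i+\kappa^3a\nu_i,\qquad p(s,a,o_a)=1-6\kappa^2.$$

Each $s_i$ leads to $s$, and each $o_a$ leads to $h$. The hub $h$ has $N$ identical actions, which lead to $s$ with probability $\kappa^4$ and otherwise to $h$. The only nonzero costs are

$$g(s,1)=\kappa^4-\beta r,\qquad g(o_1)=r/(1-6\kappa^2).$$

Since $\sum\nu_i=0$, we have $Q^\beta_w(s,1)-Q_w^\beta(s,0)=\kappa^4$. So $w$ is optimal exactly when $w(1)=-L$. All such $w$ have the same vector $Q_w^\gamma=:\bar Q$, and $\bar Q(s_1)=\bar Q(s_2)=\bar Q(s_3)$. By Lemma 3, consistency would imply

$$\limsup\|\theta_n-\bar Q\|=o_\delta(1)\quad\text{a.s., uniformly over initializations.}\tag{3.8}$$

The law of the state two steps after $s$ does not depend on the action. Hence $d_w(s)=d$ is constant, and the first coordinate of $\sum_kc_kG_k(\theta,w)$ is $d\,\sigma'(w(1))\,\ell(\theta)$, where

$$\ell(\theta)=\theta(s,1)-\theta(s,0)+\lambda\Big[(1-6\kappa^2)\big(\theta(o_1)-\theta(o_0)\big)+\kappa^3\sum_i\nu_i\theta(s_i)\Big].$$

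*Step 2: a trapping set.* Consider the differential inclusion

$$\dot\theta\in\overline{\operatorname{co}}\big\{\mathbb F_w(g+\gamma P_w\theta-\theta):\ w\in C,\ w(1)\ell(\theta)=-L|\ell(\theta)|\big\}.\tag{3.9}$$

In this step we measure time in units of $1/(d\kappa^2)$, and constants do not depend on $\kappa$. Each coordinate of $\theta$ relaxes towards its target, the corresponding coordinate of $g+\gamma P_w\theta$. The rate is $i+O(\kappa)$ for $\theta(s_i)$, and at least $\sigma(-L)\kappa^{-2}$ for $\theta(s,a)$. Put

$$\varphi_a(\theta)=g(s,a)+\gamma ar+\gamma\sum_i(\kappa^2i+\kappa^3a\nu_i)\theta(s_i).$$

Let $\mathcal R$ be the polytope of those $\theta\in D$ for which, for all $a$,

$$|\theta(h,a)|\le K_1\kappa^4,\qquad|\theta(o_a)-g(o_a)|\le K_1\kappa^4,\qquad|\theta(s,a)-\varphi_a(\theta)|\le K_2\kappa^4,$$

where $K_1=B/(1-\gamma)$. For a large constant $K_2$, all velocities point strictly inward on every face:

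- On the faces of $D$, this holds because $1+\gamma B<B$.
- The target of $\theta(h,a)$ is at most $\gamma(K_1+B)\kappa^4<K_1\kappa^4$ in absolute value.
- The target of $\theta(o_a)$ is within $\gamma K_1\kappa^4$ of $g(o_a)$.
- The target of $\theta(s,a)$ is within $K_1\kappa^4$ of $\varphi_a$. Its inward speed is thus at least $\sigma(-L)(K_2-K_1)\kappa^2$, while $\dot\varphi_a=O(\kappa^2)$ throughout $D$.

So solutions starting in $\mathcal R$ lie in its interior at all positive times.

On $\mathcal R$, substitution gives

$$\theta(s,a)=-a\lambda r+O(\kappa^2),\qquad\ell(\theta)=\beta\kappa^3\sum_i\nu_i\theta(s_i)+O(\kappa^4).$$

Put $\alpha=\gamma\lambda r>0$ and $\sigma_0=\sigma(L)-\frac12$. Write the mean of $\sigma(w(1))$ under the convex combination in (3.9) as $\frac12+\sigma_0u$, where $|u|\le1$. Define $z$ by $\theta(s_i)=-\alpha(\frac12+\sigma_0z_i)$. Then

$$\dot z_i=i(u-z_i)+O(\kappa),\qquad\ell(\theta)=-\alpha\beta\sigma_0\kappa^3\big(\nu^Tz+O(\kappa)\big).$$

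Moreover $u=-\operatorname{sign}\ell(\theta)$ whenever $\ell(\theta)\ne0$. Fix $\kappa$ so small that Lemma 5 applies, and let $\mathcal K=\{\theta\in\mathcal R:z\in\mathcal Z\}$. This set is nonempty and compact, and $\bar Q\notin\mathcal K$. Every solution of (3.9) from $\mathcal K$ lies in $\operatorname{int}\mathcal K$ at time $T'=T/(d\kappa^2)$, in the original units.

*Step 3: the iterates.* By Lemma 1(iii), $\Delta_n\simeq0$. Lemmas 1(ii) and 2 then give

$$\Psi_n(1)=d\,\sigma'(w_n(1))\,\ell(\theta_n)+\tilde e_n+o_\delta(1),\qquad\tilde e_n\simeq0.$$

The bounds supplied by Lemma 1(ii) are deterministic here, and Doob's inequality controls the martingale terms of Lemma 2. For each $\delta$ we can therefore choose $n_0$ so large that two things hold. First, $a(n)\le\delta^2$ and $b(n)\le\delta a(n)$ for $n\ge n_0$. Second, for a run started at $n_0$ with $\theta_{n_0}\in\mathcal K$, the following event has probability at least $1/2$: all sums of $a(n)\tilde e_n$ and of $b(n)e_n'$, over windows of $a$-length and $b$-length at most one respectively, have norm at most $\delta$.

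We claim that for small $\delta$, on this event, $\theta_m\in\mathcal K$ implies $\theta_{m'}\in\mathcal K$, where $[m,m')$ is the shortest window of $b$-length at least $T'$. Otherwise, choose violating path segments with $\delta\to0$ and interpolate them on the $b$-scale. After subtracting the accumulated noise, which is $O(\delta)$, they are equi-Lipschitz. A subsequence converges uniformly to a curve with $\theta(0)\in\mathcal K$ and $\theta(T')\notin\operatorname{int}\mathcal K$.

On any closed interval where $\ell(\theta(t))\ne0$, the drift of $w_n(1)$ has a fixed sign and is bounded away from zero. So $w_n(1)$ reaches $-L\operatorname{sign}\ell$ within bounded $a$-length, hence within $b$-length $O(\delta)$. It then stays within $O(\delta)$ of that value. By (3.2) and the convergence theorem, the limit curve solves (3.9), contradicting Step 2.

Thus, for every small $\delta$, some run visits $\mathcal K$ infinitely often with probability at least $1/2$. This contradicts (3.8). □

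Theorems 1 and 2 and Proposition 1 together give the main result.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\{\Delta_n\}$ be any sequence in $\{\pm1\}^N$.*

*(a) AC is $\beta$-consistent if and only if $\{\Delta_n\}$ is $(\gamma,\beta)$-matched.*

*(b) QW-FA is $\beta$-consistent if and only if $\beta=\gamma$ and $\{\Delta_n\}$ is white.*

*Remark 1* The freedom to choose $n_0$ is used only in Proposition 1. One may also draw the action in the target of (2.1) separately from $\pi_{w_n+\delta\Delta_n}$, in line with Remark 1 of Bhatnagar and Lakshmanan (2016). This only replaces $\Delta_{n+1}$ by $\Delta_n$ in $\tilde w_n$.

*Remark 2* The conditions of Theorem 3 remain necessary for any class of linear architectures that includes look-up tables. The AC part of Theorem 1 extends to a feature matrix $\Phi$ of full column rank, provided $Q_w^\gamma=\Phi\theta_w$ for all $w\in C$ and $\theta_n$ is projected on a box containing every $\theta_w$. Indeed, the temporal difference increment is $\Phi^T$ times that of (2.1) evaluated at $\Phi\theta_n$, so Lemma 2 carries over. The matrix $\Phi^T\mathbb F_w(I-\gamma P_w)\Phi$ is positive definite (Tsitsiklis and Van Roy 1997). Lemma 4 on the $b$-scale, with $W=|\theta-\theta_w|_2^2$, then gives a tracking error $o_\delta(1)$ in place of (3.3), which suffices.

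## 4 Application – design of the perturbations

### 4.1 Signed Hadamard perturbations

A sequence of period $k$ has $\Delta_n(i)\Delta_{n-k}(i)=1\ne c_k$. So no periodic sequence is consistent for any $\beta$, and no reordering of the Hadamard cycle can help. One scalar sign per step is enough, however.

Let $H$ be a normalized Hadamard matrix of order $P>N$, indexed from 0. Let $t_0,t_1,\dots$ be the base-$P$ digits of $n$, least significant first. The original perturbations are $H(t_0,i)$, $1\le i\le N$. Define instead

$$\Delta_n(i)=H(t_0,i)\prod_{j\ge0}H(t_j,t_{j+1}).\tag{4.1}$$

**Proposition 2** *The sequence (4.1) is white for all step-sizes satisfying Assumption 2. It thus makes both algorithms $\gamma$-consistent, for every $\gamma$.*

*Proof* We show that each entry of $\Delta_n\Delta_{n-k}^T-1_{\{k=0\}}I$ sums to at most $kP$ in absolute value over every block $[lP^m,(l+1)P^m)$, $m\geq1$. This suffices, because $m$ is arbitrary, $a(n)\to0$ and $a(n+1)/a(n)\to1$.

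For $k=0$, use the orthogonality of the columns. Let $k\ge1$, and discard the at most $kP$ indices of the block for which $(n-k,n]$ contains a multiple of $P^{m-1}$. For each remaining $n$, the highest position $u$ at which the digits of $n$ and $n-k$ differ satisfies $u\le m-2$. Call these digits $t_u\ne t_u'$.

Group the remaining indices by varying only the common digit $t_{u+1}$. This digit enters $\Delta_n(i)\Delta_{n-k}(j)$ only through $H(t_u,t_{u+1})H(t_u',t_{u+1})$, since $H(t_{u+1},t_{u+2})$ occurs squared. Each group sums to zero by the orthogonality of the rows. □

### 4.2 Perturbations with bounded partial sums

Call a sequence *cancelling* if its partial sums are bounded. By Lemma 1(i), every sequence satisfies

$$\Xi_n:=\frac1K\Big(\sum_{j=0}^{K-1}\Delta_{n-j}(1)\Big)^2\simeq1+2\sum_{k=1}^{K}\Big(1-\frac kK\Big)\Delta_n(1)\Delta_{n-k}(1).\tag{4.2}$$

For a cancelling sequence, $\Xi_n=O(1/K)$ uniformly in $n$.

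An Ehrenfest urn with $M$ balls is the chain on $\{0,\dots,M\}$ that moves from $x$ to $x-1$ with probability $x/M$, and otherwise to $x+1$.

**Proposition 3** *(a) A $(\gamma,\beta)$-matched sequence can exist only if $\gamma\le(1+\beta)/2$. If it is cancelling, equality holds.*

*(b) Let $\beta=1-2/M$ and $\gamma=1-1/M$ for an integer $M\ge3$. The increments of $N$ independent Ehrenfest urns with $M$ balls are cancelling and almost surely $(\gamma,\beta)$-matched. They thus make AC $\beta$-consistent.*

*Proof* (a) For a matched sequence, (4.2) gives $\Xi_n\simeq1+2\sum_{k=1}^K(1-k/K)c_k$. This constant is therefore nonnegative, and is $O(1/K)$ in the cancelling case. Its limit as $K\to\infty$ is $(1+\beta-2\gamma)/(1-\beta)$.

(b) Let $V_n$ be the vector of urn contents minus $M/2$, so that $\Delta_n=V_{n+1}-V_n$. The partial sums are bounded by $M$. Given $V_0,\dots,V_n$, the coordinates of $\Delta_n$ are independent with mean $-(1-\beta)V_n$. Lemma 1(i) gives

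$$\Delta_{n+k}\Delta_n^T\simeq-(1-\beta)\beta^{k-1}V_{n+1}\Delta_n^T,\qquad k\ge1.$$

On the diagonal, $2V_{n+1}(i)\Delta_n(i)=1+V_{n+1}(i)^2-V_n(i)^2\simeq1$.

For $i\ne j$, put $u_n=V_n(i)V_n(j)$. Then $u_n\simeq u_{n+1}\simeq\beta^2u_n$, so $u_n\simeq0$. The conditional means of $V_{n+1}(i)\Delta_n(j)$ and $\Delta_n(i)\Delta_n(j)$ are multiples of $u_n$, so both products are $a$-null. Since $-(1-\beta)/2=\beta-\gamma$, the claim follows. □

By Theorem 3 and Proposition 3(a), no cancelling sequence makes QW-FA consistent. The next result shows that the loss need not be small.

**Proposition 4** *For every cancelling sequence there is an MDP on which, for all small $\delta$ and all initializations, QW-FA converges almost surely to the set of worst parameters in $C$. At one of its states, the limiting excess $\gamma$-discounted cost is at least $\frac18\tanh(L/2)$.*

*Proof* Choose $K$ so that $\Xi_n\le1/4$. Use the test MDP of Theorem 2 with $g(h)=0$, $q_j=0$ for $j>1$, and

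$$q_1(0)=\tfrac18,\qquad q_1(k)=\tfrac12(1-k/K)\quad(1\le k\le K).$$

Modify it so that the hub is left with a small probability $\kappa$, for a uniformly chosen state in $\{1,\dots,N\}$. We have $Q_w^\gamma(1,1)-Q_w^\gamma(1,0)=1/8$, and all other choices are ties. So the worst parameters are those with $w(1)=L$. By (3.6), their excess cost in state 1 is at least $(\sigma(L)-\sigma(-L))/8=\frac18\tanh(L/2)$.

Let $Q^0$ equal $q_1(0)$ at the pair $(1,1)$, equal $q_1(k)$ at the state $(1,1,k)$, and vanish elsewhere. Then $\|g+\gamma P_wQ^0-Q^0\|\le\kappa$ for every $w$. Lemma 3 gives $\limsup\|\theta_n-Q^0\|\le\kappa/(1-\gamma)$.

A cancelling sequence is $a$-null, so the baseline term is $a$-null by Lemma 1(ii). From (3.1) and (4.2),

$$\Psi_n(1)\simeq d\Big[\sigma'(w_n(1))\Big(\frac18+\frac{\Xi_n-1}{4}\Big)+O(\kappa)\Big]+o_\delta(1).$$

The inner parenthesis is at most $-1/16$. Choosing first $\kappa$ and then $\delta$ small, we make the right side less than a negative constant. Hence $w_n(1)\to L$. □

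*Remark 3* Theorem 2 of Bhatnagar and Lakshmanan (2016) asserts that, for frozen $\theta$, the policy approaches the rest points of projected descent on $R(\theta,\cdot)$. Its proof treats $w_n+\delta\Delta_n$ as constant while the chain mixes, although $\Delta_n$ changes at every step. The assertion fails in the example above when the Q-values are frozen at $Q^0$, which needs only one feature. There $\partial R/\partial w(1)>0$ everywhere, yet $w_n(1)\to L$. Making the perturbations vary slowly would not restore optimality. It would give correlation $I$ at every lag, corresponding to $\nabla_wR=\sum_kG_k$, and Theorem 3 excludes that too.

## 5 Conclusions

We characterized the perturbation sequences for which multiscale Q-learning with a look-up table solves every discounted problem, for both orders of the timescales. The autocorrelation of the perturbations and the discount factor of the Q-values jointly determine the objective. A slow policy admits a one-parameter family of correlations, and a fast policy admits only the white member of that family.

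Our results are asymptotic, and we have not compared the finite-time behaviour of the two designs in Section 4. We have also not determined whether cancelling matched sequences exist for $\gamma=(1+\beta)/2$ when $2/(1-\beta)$ is not an integer. Features that do not represent the Q-values exactly remain to be studied.

## Appendix

*Proof of Lemma 1* (i) Sequences tending to zero are clearly $a$-null. For $u_{n+1}-u_n$, sum by parts and use $a(n)\to0$ and $|a(n+1)-a(n)|=o(a(n))$. The difference $u_n-E[u_n\mid\mathcal F_{n-K}]$ is a sum of $K$ bounded martingale difference sequences. Their $a$-weighted series converge almost surely, since $\sum a(n)^2<\infty$.

(ii) Sum by parts. The total variation of $v$ on a window of $a$-length $T$ is $O(T)$.

(iii) Let $\bar\xi_n=K^{-1}\sum_{j=0}^{K-1}\xi_{n-j}$. By (i), $v_n\xi_n\simeq v_n\bar\xi_n$. Expanding the square shows that $\bar\xi_n^2$ is an $a$-null sequence plus one bounded by $\epsilon_K=(1+2/(1-\beta))/K$. On windows of $a$-length at most $T$, the Cauchy–Schwarz inequality gives

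$$\Big|\sum a(n)v_n\bar\xi_n\Big|\le\sup_n|v_n|\,\sqrt{T\,(T\epsilon_K+o(1))}.$$

Let $K\to\infty$. □

*Proof of Lemma 2* Let $\mathcal F_n$ be generated by the $Y_m$, $m\le n$. Both $\theta_n$ and $w_{n+1}$ are $\mathcal F_n$-measurable, and $Y_{n+1}$ has conditional law $P_{w_{n+1}+\delta\Delta_{n+1}}(Y_n,\cdot)$. Put $K=\lceil2\log\delta/\log\rho\rceil$, so that $\rho^K\le\delta^2$. For fixed $\delta$, the parameters change over $K+1$ steps by at most a deterministic $o(1)$.

Write $w=w_n$, and let $\hat f_n$ be row $Y_{n-K}$ of the product $P_{w+\delta\Delta_{n-K+1}}\cdots P_{w+\delta\Delta_n}$. It differs by $o(1)$ from the law of $Y_n$ given $\mathcal F_{n-K}$. By Taylor's formula, the product equals

$$P_w^K+\delta\sum_{k=0}^{K-1}P_w^{K-1-k}\,(\partial_{\Delta_{n-k}}P_w)\,P_w^k+O(K^2\delta^2),$$

where $\partial$ denotes a directional derivative. In particular, $\hat f_n=f_w+O(K\delta)$.

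For $\theta\in D$ we have $(\partial P_w)P_w^k\theta=O(\rho^k)$, while $P_w^{K-1-k}=\mathbf 1f_w+O(\rho^{K-1-k})$. Also $f_w(\partial_\Delta P_w)P_w^k\theta=\Delta^TG_k(\theta,w)$. It follows that

$$\hat f_n\theta=R(\theta,w)+\delta\sum_{k\ge0}\Delta_{n-k}^TG_k(\theta,w)+O(K^2\delta^2).\tag{A.1}$$

Now $\Psi_n=(1_{Y_n}^T\theta_n)\Delta_n/\delta$, and $\theta_n$ is within $o(1)$ of the $\mathcal F_{n-K}$-measurable vector $\theta_{n-K}$. Replacing $1_{Y_n}^T$ by $\hat f_n$ therefore changes $\Psi_n$ by $K$ bounded martingale differences and an $o(1)$ term. Since $K^2\delta\to0$, (A.1) gives (3.1).

In (2.1), first replace $\theta_n(Y_{n+1})$ by $(P_{\tilde w_n}\theta_n)(Y_n)$. This costs one martingale difference and an $o(1)$ term. The remaining increment is $\operatorname{diag}(1_{Y_n})(g+\gamma P_{\tilde w_n}\theta_n-\theta_n)$. Its second factor is within $o(1)$ of an $\mathcal F_{n-K}$-measurable vector, because the perturbations are deterministic. The same replacement as before gives (3.2) with $F_n=\operatorname{diag}(\hat f_n)$. □

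*Proof of Lemma 3* Define $\zeta_{n+1}=(I-b(n)F_n)\zeta_n+b(n)e_n$, starting from zero. Cut time into consecutive windows of $b$-length between 1 and 2. Across each window, the initial value of $\zeta$ contracts by a factor of at most $e^{-f_0}$.

At any time within a window, each coordinate of the forced part is a sum of the terms $b(n)e_n$ with monotone weights in $[0,1]$. By summation by parts, it tends to zero as the window recedes. Hence $\zeta_n\to0$.

The difference $x_n'=x_n-\zeta_n$ satisfies $x'_{n+1}=(I-b(n)F_n)x'_n+b(n)F_nu_n$. Each coordinate is thus a running average of the corresponding coordinate of $u_n$, and it forgets any initial segment. So $\limsup\|x_n\|\le\limsup\|u_n\|\le\gamma\limsup\|x_n\|+\epsilon$. □

*Proof of Lemma 4* Let $\bar x(t)$ be the piecewise constant interpolation of the iterates on the $a$-scale. Both $\bar x$ and the solutions of the projected ODE are images of their accumulated unprojected increments under the Skorokhod map of $E$. This map acts coordinatewise, and on an interval it is Lipschitz in the uniform norm (Kruk et al. 2007). By Gronwall's inequality, the time-one map $\Theta$ of the ODE is continuous, and

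$$\limsup_{t\to\infty}\|\bar x(t+1)-\Theta(\bar x(t))\|=O(\eta).$$

By compactness, there is $\epsilon'>0$ with $W\circ\Theta\le\max(\epsilon/2,\,W-\epsilon')$. For small $\eta$, uniform continuity of $W$ gives

$$W(\bar x(t+1))\le\max\big(\epsilon,\ W(\bar x(t))-\epsilon'/2\big)$$

for all large $t$. Since $W$ is bounded, the claim follows. □

## References

Allouche J-P, Liardet P (1991) Generalized Rudin–Shapiro sequences. Acta Arith 60:1–27

Aubin J-P, Cellina A (1984) Differential inclusions. Springer, Berlin

Baxter J, Bartlett PL (2001) Infinite-horizon policy-gradient estimation. J Artif Intell Res 15:319–350

Bhatnagar S, Borkar VS, Guin S (2023) Actor-critic or critic-actor? A tale of two time scales. IEEE Control Syst Lett 7. arXiv:2210.04470

Bhatnagar S, Fu MC, Marcus SI, Wang I-J (2003) Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. ACM Trans Model Comput Simul 13(2):180–209

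Bhatnagar S, Lakshmanan K (2016) Multiscale Q-learning with linear function approximation. Discrete Event Dyn Syst 26:477–509

Frank NP (2003) Substitution sequences in $\mathbb Z^d$ with a non-simple Lebesgue component in the spectrum. Ergodic Theory Dyn Syst 23:519–532

Hu Y, Wager S (2022) Switchback experiments under geometric mixing. arXiv:2209.00197

Johansson KH, Rantzer A, Åström KJ (1999) Fast switches in relay feedback systems. Automatica 35:539–552

Kac M (1947) Random walk and the theory of Brownian motion. Am Math Mon 54:369–391

Kruk Ł, Lehoczky J, Ramanan K, Shreve S (2007) An explicit formula for the Skorokhod map on $[0,a]$. Ann Probab 35:1740–1768

Kushner HJ, Clark DS (1978) Stochastic approximation methods for constrained and unconstrained systems. Springer, New York

Lauand CK, Meyn S (2026) Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645

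Panda P, Bhatnagar S (2024) Two-timescale critic-actor for average reward MDPs with function approximation. arXiv:2402.01371

Spall JC (1997) A one-measurement form of simultaneous perturbation stochastic approximation. Automatica 33:109–112

Tang Y, Rowland M, Munos R, Valko M (2021) Taylor expansion of discount factors. In: Proceedings of ICML

Tsitsiklis JN, Van Roy B (1997) An analysis of temporal-difference learning with function approximation. IEEE Trans Autom Control 42(5):674–690

Wang I-J, Chong EKP (1998) A deterministic analysis of stochastic approximation with randomized directions. IEEE Trans Autom Control 43(12):1745–1749
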